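\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\title{A Converse to the Maximum Entropy Principle for Nearest-Neighbour Goodness-of-Fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

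\begin{document}
\maketitle

\begin{abstract}
Entropy-based goodness-of-fit tests use nearest-neighbour (NN) distances together with the sample mean and covariance, and they have been constructed one family at a time. We ask which distributions can be tested from these data by any method. For a smooth positive density in dimension $m\le4$, we prove that a test consistent against all alternatives exists if and only if the density maximizes some strictly concave entropy under mean and covariance constraints, that is, if and only if it is elliptical and unimodal. Necessity fails in every dimension $m\ge5$. In those dimensions the distances alone, without any moments, also identify a spherical Gaussian, Student or $\kappa$-Gaussian distribution up to translation, which is impossible for $m\le4$. The main tool is a total variation comparison of the joint laws of all $n$ NN distances and the sample moments under smooth rearrangements of the density.
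\end{abstract}

\section{Introduction}

An entropy-based goodness-of-fit (GOF) test compares a nearest-neighbour (NN) estimate of entropy with the largest entropy that the sample moments allow. The estimators go back to \citet{kl} and \citet{lps}, and their use in multivariate testing to \citet{goria}. Their limit theory is developed in \citet{py}, \citet{df} and \citet{bsy}.

Such tests have been built from Shannon entropy for generalized Gaussian distributions \citep{c22}, from R\'enyi entropy for Student and Pearson type II distributions \citep{c25r}, and from Tsallis entropy for $q$-Gaussian distributions \citep{c25t}. Recently \citet{cz} treated the $\kappa$-Gaussian distribution by means of Kaniadakis entropy. Their statistic for a simple null uses the NN distances alone. Their statistic for a composite null, whose calibration they leave open, adds estimates of the mean and covariance. They offer the construction as a template for other entropies and ask whether their case belongs to a larger theory.

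This raises the question of how far any test based on these data can go. Laws of large numbers for local geometric statistics depend on the density $f$ only through the distribution of $f(X)$ \citep{py}, and \citet{vfks} studied the resulting loss of identifiability for Betti numbers. That observation does not bound the power of a test, which may exploit smaller effects. One such effect is the NN bias of order $n^{-2/m}$ \citep{df,bsy}; related terms govern the local power of graph-based two-sample tests \citep{bhatt}. A bound on all tests requires a comparison in total variation. The closest tools we know are the local limit theorems of \citet{pp}, which treat one scalar functional, whereas we need the joint law of $n$ dependent distances.

We prove the following.
\begin{enumerate}
\item For $m\le4$, the maximum entropy principle is necessary and sufficient for a consistent test to exist (Theorem~\ref{thm:main}). The largest theory to which the template can lead is therefore that of unimodal elliptical distributions. Sufficiency holds in every dimension, with unknown mean and covariance and with no condition on the alternative.
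\item For $m\le3$, smooth rearrangements of the density are asymptotically invisible in the whole vector of NN distances. For $m\le4$, small moment-preserving rearrangements are nearly invisible even when the sample moments are added (Theorem~\ref{thm:tv}).
\item The dimension bound is sharp. Spherical densities can be tested from the distances alone exactly when $m\ge5$ (Theorem~\ref{thm:sphere}), and in each such dimension some testable density maximizes no entropy (Theorem~\ref{thm:five}).
\end{enumerate}
These statements concern exact distances to the first neighbour. For the $k$-th neighbour we prove the impossibility results when distances are recorded on an arbitrarily fine fixed grid (Proposition~\ref{prop:k}).

\section{Preliminaries: Entropies and Rearrangements}
\label{sec:prelim}

We write $|\cdot|$ for Euclidean norm, volume and determinant, and $V_m$ for the volume of the unit ball. Let $\psi(x)\in\R^p$ be the vector of monomials of degree one and two in $x\in\R^m$. A density is \emph{regular} if it is positive and $C^\infty$, tends to zero at infinity, and has finite second moments.

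\begin{definition}[Maximum entropy density]
An \emph{entropy} is a functional $S_\Phi[g]=\int\Phi(g)$ with $\Phi$ continuous and strictly concave on $[0,\infty)$ and $\Phi(0)=0$. We call $f$ a \emph{maximum entropy density} if, for some $\Phi$, the value $S_\Phi[f]$ is finite and no density with the same mean and covariance has a larger value.
\end{definition}

The Shannon, Tsallis and Kaniadakis entropies have this form. The R\'enyi and Sharma--Mittal entropies are increasing functions of such functionals. All of them agree on \emph{equimeasurable} densities, meaning those with $|\{f>s\}|=|\{g>s\}|$ for every $s>0$.

\begin{definition}[Deformation]
A \emph{deformation} of a regular density $f$ is a family $(f_t)_{0\le t\le1}$ of positive equimeasurable densities, smooth in $(t,x)$, with $f_0=f$ and $f_t=f$ outside a fixed compact set $K$. It is \emph{balanced} if $\int\psi f_t$ does not depend on $t$.
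\end{definition}

A \emph{smooth model} is a family $\cM=\{g_\vartheta\}$ of continuous densities, indexed by an open subset of a Euclidean space, with $\vartheta\mapsto g_\vartheta(x)$ of class $C^1$ for each $x$. A single regular density, its translates and its affine images are examples.

\section{Maximum Entropy Densities}
\label{sec:maxent}

The implication from (b) to (a) below is the familiar variational property of deformed exponential families \citep{naudts}.

\begin{proposition}\label{prop:rigid}
Let $f$ be regular and let $\cM$ be a smooth model. The following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is a maximum entropy density;
\item[(b)] $f=h(Q)$ with $h$ non-increasing, $Q(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$ and $\Sigma$ positive definite.
\end{enumerate}
If they hold, no other density equimeasurable with $f$ has the same mean and covariance. If they fail, $f$ has a balanced deformation with $f_t\notin\cM$ for almost every $t$. A deformation with this last property, not necessarily balanced, exists for every regular $f$.
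\end{proposition}

\begin{proof}
Assume (b). For $0<s<\max f$ we have $\{f>s\}=\{Q<c(s)\}$, and $c$ is strictly decreasing because $f$ is continuous. Put $\Phi'(s)=c(s)$ there and $\Phi'(s)=\max f-s$ for larger $s$. Finiteness of $\int Qf$ gives $\int c(s)^{1+m/2}ds<\infty$, so $\Phi$ and $S_\Phi[f]$ are finite. Since $Q(x)$ is a supergradient of $\Phi$ at $f(x)$,
\[
\Phi(g)\le\Phi(f)+Q\,(g-f),
\]
with strict inequality where $g\ne f$. Integration gives (a) and the uniqueness statement.

To construct deformations, call $x\ne x'$ a \emph{pair} if $f(x)=f(x')$ and neither point is critical. Near $x$, after permuting and reflecting coordinates, $\{f>s\}=\{(v,y):v>X(s,y)\}$ with $y\in\R^{m-1}$ and $\partial_sX>0$. Take smooth probability densities $\beta(s)$ and $\gamma(y)$ with small supports, positive at the values corresponding to $x$ (with $\gamma=1$ if $m=1$). Replace $X$ by $X-\alpha\beta(s)\gamma(y)$. For small $\alpha$ this defines a smooth function, and it adds volume $\alpha\beta(s)$ to $\{f>s\}$. Do the same near $x'$, with the same $\beta$ and with $-\alpha$. The resulting density $f^\alpha$ is equimeasurable with $f$, and $\partial_\alpha f^\alpha(x)\ne0$ at $\alpha=0$. By the layer-cake formula, $\partial_\alpha\int\psi f^\alpha$ at $\alpha=0$ tends to $\psi(x)-\psi(x')$ as the supports shrink.

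Suppose that the vectors $\psi(x)-\psi(x')$ span $\R^p$, and let $d$ exceed the number of parameters of $\cM$. A pair can be moved to any nearby level, so there are $p+d$ disjoint pairs $(x_j,x_j')$ whose vectors span. Perform the construction in disjoint small neighbourhoods, with $\alpha\in\R^{p+d}$. By the implicit function theorem, $\{\alpha:\int\psi f^\alpha=\int\psi f\}$ is a $d$-dimensional manifold near $0$. The map $\alpha\mapsto(f^\alpha(x_j))_j$ is a local diffeomorphism, while $\{(g(x_j))_j:g\in\cM\}$ has $d$-dimensional Hausdorff measure zero. Hence $f^\alpha\notin\cM$ almost everywhere on the manifold, and almost every ray in a chart gives the required balanced deformation. If the moment constraint is dropped, the same argument needs only $d$ disjoint pairs, which exist by Sard's theorem.

Suppose instead that the vectors do not span. Then a non-constant polynomial $q$ of degree at most two is constant on every regular level set of $f$. Fix a regular value $s\in(0,\max f)$ and let $O=\{f>s\}$. This set is bounded, and $q$ equals a constant $c$ on $\partial O$. After a change of sign, $q$ has a local minimum smaller than $c$ at some $\mu\in O$. So $Q=q-q(\mu)$ is a positive semidefinite form in $x-\mu$. It is definite, since every line through $\mu$ meets $\partial O$. A non-empty bounded open set whose boundary lies in $\{Q=c'\}$ equals $\{Q<c'\}$. This applies to $\{f>s\}$ for a dense set of values $s$, and (b) follows.

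Thus failure of (b) gives a balanced deformation. Taking $\cM=\{f\}$, we obtain $f_t\ne f$. Then $(f+f_t)/2$ has the same moments as $f$ and strictly larger entropy, so (a) fails.
\end{proof}

\section{Nearest-Neighbour Distances: Definition and Mean Behaviour}
\label{sec:nn}

\begin{definition}
For an independent sample $X_1,\dots,X_n$ from a law $P$, let $\rho_i=\min_{j\ne i}|X_i-X_j|$ and $\cR_n=(\rho_1,\dots,\rho_n)$. Let $\bar X$ and $\widehat\Sigma$ be the sample mean and covariance. For $u>0$ put
\[
\widehat G_n(u)=\frac1n\sum_{i=1}^n\mathbf 1\{(n-1)V_m\rho_i^m>u\},\qquad G_g(u)=\int g\,e^{-ug}.
\]
\end{definition}

By uniqueness of Laplace transforms, if $g\ge0$ is integrable and $G_g=G_f$, then $g$ is a density equimeasurable with $f$. Let $K_r$ be the uniform density on $B(0,r)$, and put
\[
g_r=K_r*g,\qquad \cE_r(g)=\frac12\iint K_r(x-y)\,(g(x)-g(y))^2\,dx\,dy .
\]

\begin{lemma}\label{lem:mean}
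Let $g$ be the density of the absolutely continuous part of $P$, and let $(n-1)V_mr^m=u$.
\begin{enumerate}
\item[(i)] $\Var\widehat G_n(u)\le C_m/n$, and $\E\widehat G_n(u)\to G_g(u)$ for fixed $u$.
\item[(ii)] If $P$ has a bounded density, then $|\E\widehat G_n(u)-G_g(u)|\le u\|g\|_\infty\|g-g_r\|_1+1/(n-1)$. Moreover, uniformly in $u\le1$,
\[
\E\widehat G_n(u)=G_g(u)+u\,\cE_r(g)\,(1+O(u))+O(1/n).
\]
\item[(iii)] If $g\in L^2$, then $2(m+2)r^{-2}\cE_r(g)\to\|\nabla g\|_2^2$ as $r\to0$, the limit being infinite if $g\notin H^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball of radius $r$ contains at most $3^m$ points at mutual distances greater than $r$. So changing one observation changes $n\widehat G_n(u)$ by a bounded amount, and the Efron--Stein inequality bounds the variance. Also
\[
\E\widehat G_n(u)=\int\big(1-P(B(x,r))\big)^{n-1}P(dx).
\]
By differentiation of measures, $(n-1)P(B(x,r))$ tends to $ug(x)$ Lebesgue-almost everywhere, and to infinity almost everywhere for the singular part. This proves (i).

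In (ii), the mean differs from $\int ge^{-ug_r}$ by at most $1/(n-1)$, which gives the first bound. With $h(s)=se^{-us}$ we have
\[
g(e^{-ug_r}-e^{-ug})=u\,h(g)(g-g_r)+O\big(u^2(g-g_r)^2\big),\qquad \int(g-g_r)^2\le2\cE_r(g).
\]
Symmetrizing and using $h'=1+O(u)$ gives $\int h(g)(g-g_r)=\cE_r(g)(1+O(u))$.

Finally, $\cE_r$ is the quadratic form with Fourier multiplier $1-\widehat K_1(r\xi)$. This multiplier is non-negative, at most $r^2|\xi|^2/(2(m+2))$, and asymptotic to that bound. Fatou's lemma gives (iii).
\end{proof}

\section{Comparison in Total Variation}
\label{sec:tv}

We differentiate the law of the distances along a deformation. Points far from the deformation supply noise, and after convolution with this noise the derivative has a short local expansion. Its leading terms depend on position only through the value of the density, so they cancel by equimeasurability.

\subsection{Assumptions and notation}

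In this section $m\le4$ and $(f_t)$ is a deformation of a regular density. Estimates hold for large $n$, uniformly in $t$. Constants $c,C$ may depend on the deformation, and $\ell$ denotes a fixed power of $\log n$ that may change from line to line.

Put $\varepsilon=n^{-1/m}$, and let $\cP$ be a Poisson process with intensity $\phi_t(x)=f_t(\varepsilon x)$. Conditioned to have $n$ points, $\varepsilon\cP$ is a sample from $f_t$. Joining every point to its nearest neighbour gives a forest. An edge $e=\{y,z\}$ has the \emph{mark} $a(e)=(\tau,u)$, where $u=V_m|y-z|^m$, and $\tau=2$ if $y,z$ are mutual neighbours and $\tau=1$ otherwise. The counting measure $D=\sum_e\delta_{a(e)}$ determines the unordered distances. It also determines the number of points, $N(D)=\sum_e\tau(e)$.

Choose an open cube $W_0\supset K$, and let $f_*>0$ be a lower bound for all $f_t$ within distance one of it. Put $u_n=V_mr_n^m=C_0\log n$ and $d=1/(2\varepsilon)$. An edge longer than $r_n$ leaves an empty ball of radius $r_n/2$ touching each endpoint. So for large $C_0$, with probability $1-O(n^{-2})$, no such edge has an endpoint within $d$ of $W_0/\varepsilon$. Fix $\delta>0$ with
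\begin{equation}\label{eq:delta}
16^m\delta\le\min\{f_*/8,\ 1/(100C_0)\}.
\end{equation}
Choose unit cubes $W_1,W_2,W_3$ on which $f\le\delta$, with all four cubes at mutual distances at least $10$. From now on the cubes are dilated by $1/\varepsilon$.

Let $\omega$ be the part of $\cP$ outside $W=\bigcup W_i$. Its law does not depend on $t$. With probability $1-O(n^{-2})$, every ball of radius $d/10$ centred at distance between $d$ and $2d$ from $W$ contains two points of $\omega$. We condition on such an $\omega$; all bounds are uniform in it. A point at distance at least $d$ from $W$ then has its neighbour in $\omega$, and every other point has its neighbour within $3d$. Hence
\[
D=D_\omega+D_0+D_1+D_2+D_3 ,
\]
where $D_i$ counts the edges with an endpoint at distance less than $d$ from $W_i$. Given $\omega$, the term $D_\omega$ is fixed and $D_i$ depends only on $\cP\cap W_i$. We omit from $D_0$ the edges longer than $r_n$, so that its marks lie in $E_n=\{1,2\}\times(0,u_n]$. On $E_n$, $da$ denotes counting measure times Lebesgue measure.

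Complex measures on the space of finite counting measures form a commutative algebra under convolution, which we write as multiplication. The total variation norm $\|\cdot\|$ is submultiplicative. Let $[z]$ be the unit mass at $z$, let $1=[0]$, and let $\Delta_a=[\delta_a]-1$. For functions we write $\Delta_aF(z)=F(z+\delta_a)-F(z)$. For $\theta\in\R^p$ put $q(y)=\theta\cdot\psi(\varepsilon y)$ and
\[
M_i=\sum_{y\in\cP\cap W_i}\psi(\varepsilon y),\qquad
\Lambda_t=\E\big(e^{\ii\theta\cdot M_0}[D_0]\big),\qquad
\nu_i=\E\big(e^{\ii\theta\cdot M_i}[D_i]\big)\quad(i=1,2,3).
\]

\subsection{Two smoothing lemmas}

We use shielded cubes, a device found in \citet{ab} and \citet{pp}. A \emph{room} is a cube of side $14R$, $R\ge1$, inside $W_1$ or $W_2$. Take its centre as origin, and call the points in $B(0,R)$ its \emph{contents}. The room is \emph{sealed} if $\{R<|y|\le4R\}$ is empty and every ball $B(5Rv,R)$ with $|v|=1$ contains two points. In a sealed room, no other point has its neighbour among the contents. If the contents have at least two points, their neighbours are also among the contents.

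Sealing is independent of the contents. By a finite covering of the sphere, its probability is at least $c\exp(-\delta V_m(4^m-1)R^m)$. Let $\gamma$ be a law on configurations of $0$, $2$ or $3$ points in $B(0,R)$ whose Lebesgue densities are at most $H$, where $H\ge1$. The law of the contents dominates $cH^{-1}e^{-\delta V_mR^m}\gamma$. Using extra randomization, we can therefore declare disjoint rooms \emph{active}, independently and with probability
\begin{equation}\label{eq:active}
cH^{-1}\exp(-\delta V_m4^mR^m),
\end{equation}
so that an active room is sealed and its contents have law $\gamma$, independently of everything else.

Put $\chi=n^{-0.48}$, $w(1,u)=u^{1/2}e^{-f_*u/4}$ and $w(2,u)=e^{-f_*u/4}$.

\begin{lemma}[Smoothing the distances]\label{lem:dist}
For each small $\eta>0$ there are a probability measure $\lambda$, not depending on $\theta$, and a measure $\nu$ with $\|\nu\|\le1$, such that
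\begin{equation}\label{eq:factor}
\|\nu_1-\nu\lambda\|\le C|\theta|\sqrt{\eta n}+n^{-2}.
\end{equation}
If $|F|\le1$ and $\widetilde F(z)=\int F(z+z')\lambda(dz')$, then for every $z$ and $1\le j\le n^{0.01}$,
\begin{equation}\label{eq:smooth}
\int_{E_n}|\Delta_a\widetilde F(z)|\,w(a)\,da\le C_\eta n^{-1/2},\qquad
\int_{E_n^j}|\Delta_{a_1}\cdots\Delta_{a_j}\widetilde F(z)|\,da_1\cdots da_j\le\chi^j .
\end{equation}
\end{lemma}

\begin{proof}
Consider the blocks $I=\{\tau\}\times(2^{i-1},2^i]$, $i\in\mathbb Z$, that meet $E_n$, and let $\lambda_I$ be the uniform law on $I$. For a block take $R=4(2^{\max(i,0)}/V_m)^{1/m}$. Define $\gamma$ using a fair coin and a uniform location $y\in B(0,R/4)$, as follows.

If $\tau=2$, the contents are empty on tails. On heads they are $\{y,y+v\}$, with $v$ uniform in the shell $2^{i-1}<V_m|v|^m\le2^i$. If $\tau=1$, the contents always include $\{y,y+v'\}$, with $v'$ uniform in the ball of volume $2^{i-1}$. On heads we add $y+v$, with $v$ uniform in the half of the shell where $v\cdot v'<0$. In both cases heads adds exactly one mark and changes no other. The new mark has law $\lambda_I$, independently of the points that are always present.

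For $i\le0$ put $\pi_I=4^i$ if $\tau=1$ and $\pi_I=2^i$ if $\tau=2$; we can then take $H=C/\pi_I$. For $i>0$ put $\pi_I=2^{-i}\exp(-16^m\delta2^i)$; here $H=C$. Let $N_I=\lfloor\eta n\pi_I/(1+i^2)\rfloor$ if this is at least $\log^2n$, and $N_I=0$ otherwise. Give each block with $N_I>0$ its own slab of $W_1$, of relative width $c/(1+i^2)$, and fill it with rooms. By \eqref{eq:active} and Chernoff's bound, with probability $1-o(n^{-2})$ every slab has at least $N_I$ active rooms. Select the first $N_I$.

Let $\lambda$ be the law of the marks added by heads in the selected rooms. Condition on everything except their coins and added points. Then $D_1$ is a fixed measure plus a variable with law $\lambda$. Also $M_1$ is a constant plus at most $C\eta n$ independent bounded vectors. Replacing $M_1$ by its conditional mean gives \eqref{eq:factor}.

Let $Z_N$ denote the marks added by $N$ coins of block $I$. For $h\in L^2(\lambda_I)$, score a coin by $h(a)$ if it adds the mark $a$, and by $-\int h\,d\lambda_I$ on tails. The scores are independent and centred, with second moment at most $\|h\|_2^2$. Let $\mathcal Jh$ be twice the average score of $N+1$ coins. Conditioning on one coin gives
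\[
\int h(a)\,\E\Delta_aF(z+Z_N)\,\lambda_I(da)=\E\big[F(z+Z_{N+1})\,\mathcal Jh\big],\qquad
\|\mathcal Jh\|_2\le\frac{2\|h\|_2}{\sqrt{N+1}} .
\]
Given blocks $I_1,\dots,I_j$, apply this identity to disjoint sets of $\lfloor N_{I_l}/j\rfloor$ coins. The norm of a tensor product of Hilbert space operators is the product of their norms, so duality yields
\[
\|\Delta_{a_1}\cdots\Delta_{a_j}\widetilde F(z)\|_{L^2(\lambda_{I_1}\otimes\dots\otimes\lambda_{I_j})}\le\prod_{l=1}^j2\sqrt{j/(N_{I_l}+1)} .
\]
The blocks with $N_I=0$ have total length at most $\ell n^{-1/2}$ for $\tau=1$ and $\ell/n$ for $\tau=2$. Using \eqref{eq:delta} and $2^i\le2u_n$ for the other blocks, we obtain
\[
\sum_I\frac{|I|\sup_Iw}{\sqrt{N_I+1}}\le C_\eta n^{-1/2},\qquad
\sum_I\frac{|I|}{\sqrt{N_I+1}}\le\ell n^{-0.49}.
\]
These two bounds give \eqref{eq:smooth}.
\end{proof}

We write $\|\nu\|_\lambda=\|\nu\lambda\|=\sup_{|F|\le1}|\int\widetilde F\,d\nu|$ for any $\nu$. Then $\|\nu\nu'\|_\lambda\le\|\nu\|_\lambda\|\nu'\|$.

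\begin{lemma}[Smoothing the moments]\label{lem:mom}
After removing from the expectation defining $\nu_2$ an event of probability $O(n^{-2})$ that does not depend on $\theta$,
\[
n^{p/2}\int_{|\theta|>S/\sqrt n}\|\nu_2\|\,d\theta\le Ce^{-cS^2}+o(1).
\]
\end{lemma}

\begin{proof}
Fill $W_2$ with a lattice of rooms with $R=2$. Let $Y$ be uniform in the unit cube at the centre of a room, and let $v$ be independent and uniform in the unit ball. Assign each active room at random to one of two kinds. A room of the first kind contains $\{Y+v,Y-v\}$. A room of the second kind contains this pair with probability $1/2$ and is otherwise empty.

The sum $q(Y+v)+q(Y-v)$ equals $2q(Y)$ plus a function of $v$. So, given everything except their contents, active rooms contribute the factors $g\nu$ and $(1+g\nu)/2$ respectively. Here $g=\E e^{2\ii q(Y)}$ depends on the room, while $\nu$ does not, and $\|\nu\|\le1$.

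By compactness of the unit sphere of $\R^p$, we can divide $W_2$ into a fixed number of congruent subcubes with the following property. For each $\theta\ne0$ there are a subcube and a coordinate $l$ such that $c\varepsilon|\theta|\le|\partial_lq|\le C\varepsilon|\theta|$ throughout that subcube. Fix a small $c_2>0$. Chernoff's bound and a union bound show that, outside an event of probability $O(n^{-2})$, every subcube contains $cn$ rooms of the first kind. It also contains $cn$ disjoint pairs of rooms of the second kind at each axis-parallel lattice offset of length at most $c_2/\varepsilon$.

If $|\theta|\le c_2/(56\varepsilon)$, take an offset in direction $l$ whose length is between one half and one times $c_2\varepsilon^{-1}\min(1,1/|\theta|)$. Across it, $2q$ changes by an amount of modulus between $c\min(1,|\theta|)$ and $1$. The two factors of a pair of rooms therefore have a product of norm at most
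\[
(2+|g+g'|)/4\le1-c\min(1,|\theta|^2).
\]
Hence $\|\nu_2\|\le\exp(-cn\min(1,|\theta|^2))$.

For larger $\theta$ use the rooms of the first kind. Given the other coordinates of $Y$, the variable $2q(Y)$ has bounded density, so $|g|\le1-c$. Integration by parts in coordinate $l$ gives $|g|\le C/(\varepsilon|\theta|)$. Hence $\|\nu_2\|\le(1+c\varepsilon^2|\theta|^2)^{-cn}$. Integrating the two bounds proves the lemma.
\end{proof}

\subsection{A key factorization lemma}

Fix $\eta$ and $S$, let $|\theta|\le S/\sqrt n$ and $x\in K/\varepsilon$, and put $L=\log^4n$. Let $\Gamma$ be defined like $\Lambda=\Lambda_t$, but counting only the points in $B(x,181L)$ and the edges with midpoint in that ball. A superscript $x$ means that $x$ has been added to $\cP$.

\begin{lemma}\label{lem:key}
Uniformly in $x$ and $\theta$, $\ \|\Lambda^x\Gamma-\Lambda\Gamma^x\|_\lambda\le n^{-2}$.
\end{lemma}

\begin{proof}
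\emph{Step 1: an exact identity.} We duplicate the system, as in the usual proofs of correlation inequalities. Ring $j$ is the set $\{jL\le|y-x|<(j+1)L\}$. For $0\le j\le180$ let $\Pi_j$ be the factor of $e^{\ii\theta\cdot M_0}[D_0]$ that comes from the points and edge midpoints in ring $j$. Let $\Pi_\infty$ be the remaining factor. Each factor depends only on points within $2r_n$ of its region, and adding $x$ changes only $\Pi_0$. With primes denoting an independent copy,
\begin{equation}\label{eq:replica}
\Lambda^x\Gamma-\Lambda\Gamma^x=\E\Big[\big(\Pi_0^x\Pi_0'-\Pi_0(\Pi_0')^x\big)\prod_{j=1}^{180}\big(\Pi_j\Pi_j'-1\big)\,\Pi_\infty\Big].
\end{equation}
To see this, expand the product. The term with no $-1$ is the left side. In any other term some ring is absent, so the factors inside it are independent of those outside. The product of the inner factors changes sign when the two copies are exchanged, so its expectation is zero.

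\emph{Step 2: flexible rings.} Put $\sigma=n^{-1/12}$ and $s=\lceil\log^2n\rceil$. Call $j\in\{3,6,\dots,180\}$ \emph{flexible} if, in each copy, the points in rings $j-1,j,j+1$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] There are at most $L^{m+1}$ of them.
\item[(ii)] No distinct $y_0,\dots,y_s$ among them satisfy $r_n\ge|y_0-y_1|>\dots>|y_{s-1}-y_s|$.
\item[(iii)] Their interpoint distances differ from each other and from $r_n$ by more than $3\sigma$, and no midpoint of two of them is within $\sigma$ of a ring boundary.
\end{enumerate}
The expected number of descending chains in (ii) is at most $\ell(Cu_n)^s/s!$; compare \citet{hm}. Integrating over one point shows that (iii) fails with probability at most $\ell\sigma$. Thus the sixty rings fail to be flexible independently, each with probability at most $\ell\sigma$. The measure inside the expectation in \eqref{eq:replica} has bounded norm. So the event that fewer than thirty rings are flexible contributes at most $\ell\sigma^{30}$. We may therefore fix the set of the first thirty flexible rings.

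Condition on the points outside $B(x,200L)$ and on the numbers inside, and label the points at random. For each of the thirty rings write $\Pi_j\Pi_j'=e^{\ii\zeta}[Z]$. Ordering its edges by their labels,
\[
\Pi_j\Pi_j'-1=(e^{\ii\zeta}-1)[Z]+\sum_e\Delta_{a(e)}\Big[\sum_{e'<e}\delta_{a(e')}\Big],\qquad|\zeta|\le\ell n^{-1/2}\le\sigma .
\]
Expand all other factors in \eqref{eq:replica}, integrate $\widetilde F$, and take absolute values. This gives at most $\ell$ terms, each bounded by
\begin{equation}\label{eq:term}
\sigma^{30-b}\,|\Delta_{a(e_1)}\cdots\Delta_{a(e_b)}\widetilde F(z)|,\qquad 0\le b\le30 .
\end{equation}
The edges $e_l$ lie in different flexible rings, and $z$ consists of marks of other edges. Define the \emph{pattern} to be the labelled graph of edges of length at most $r_n$, with their types and rings, for both copies with and without $x$. The pattern determines which edges occur in each term.

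\emph{Step 3: varying the selected lengths.} Along a path in an NN forest, no edge is longer than both adjacent edges. By (ii), the component of $e_l$ among edges of length at most $r_n$ therefore has diameter at most $(2s+1)r_n<L/10$. Deleting $e_l$ splits this component in two. Translate one part, chosen by labels, along $e_l$ so that the $u$-coordinate of its mark increases by $h_l\in[0,V_m\sigma^m]$. No point moves by more than $\sigma$. By (iii), the pattern and all other marks are unchanged.

For a fixed pattern and fixed $h_1,\dots,h_b$, this map is injective and preserves Lebesgue measure. Indeed, take as coordinates the vector of $e_l$ and the positions of the moved points relative to its moved endpoint. Lebesgue measure for that vector is $du$ times the uniform law of its direction, and the map only shifts $u$. By (i) and smoothness of $f_t$, the joint density of the points changes by a factor between $1/2$ and $2$.

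Change variables by this map and average over $h_1,\dots,h_b$. By \eqref{eq:smooth}, the expectation of \eqref{eq:term} on the event in question is at most the probability of the pattern times
\[
2\sigma^{30-b}\big(\chi/(V_m\sigma^m)\big)^b\le2\sigma^{30},
\]
since $\chi\sigma^{-4}=o(\sigma)$. Summing over terms and patterns gives $\ell\sigma^{30}=\ell n^{-5/2}$.
\end{proof}

\subsection{The comparison theorem}

\begin{lemma}\label{lem:deriv}
Let $|\theta|\le S/\sqrt n$, and suppose that $\theta=0$ or that the deformation is balanced. Then
\[
\|\Lambda_t-\Lambda_0\|_\lambda\le C_{\eta,S}\;t\,\big(n^{1/2-2/m}+\sqrt n\,|\theta|+n^{-1/5}\big).
\]
\end{lemma}

\begin{proof}
The differentiation formula for Poisson processes \citep[Chapter 19]{lp} gives
\begin{equation}\label{eq:russo}
\partial_t\Lambda_t=\int\dot\phi_t(x)\,(\Lambda^x-\Lambda)\,dx,\qquad\int|\dot\phi_t|\le Cn .
\end{equation}

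\emph{Step 1: expansion.} Let $\zeta$ be the sum of $q$ over the points counted in $\Gamma$. Let $H_j$ be the sum of $\Delta_{a(e_1)}\cdots\Delta_{a(e_j)}$ over sets of $j$ edges counted in $\Gamma$. Then $\Gamma=\E[e^{\ii\zeta}\sum_{j\ge0}H_j]$. Write $\Gamma=1+U$ and $\Gamma^x=1+U^x$.

At a cost of $O(n^{-2})$, we restrict this step to the event that $B(x,200L)$ has at most $L^{m+1}$ points. Given their number, these points are independent with bounded density. For $j$ pairs of labels forming a forest, the $j$ values $V_m|y-z|^m$ have joint density at most $C^j$, as is seen by integrating out leaves. This remains true if one vertex is $x$. So for any random variable $\Xi$ with $|\Xi|\le1$,
\[
\E[\Xi H_j]=\int_{E_n^j}b(a_1,\dots,a_j)\,\Delta_{a_1}\cdots\Delta_{a_j}\,da_1\cdots da_j,\qquad|b|\le\ell^j .
\]
We call $b$ the \emph{coefficient}. Also $|\zeta|\le\ell\chi$. Give $\zeta$ and $q(x)$ degree one, and $H_j$ degree $j$. By \eqref{eq:smooth}, in any product of at most three factors $U$ or $U^x$, the terms of degree three or more have total seminorm at most $\ell\chi^3$.

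Lemma~\ref{lem:key} says that $(\Lambda^x-\Lambda)(1+U)$ is within $n^{-2}$ of $(U^x-U)\Lambda$. Multiply by $1-U+U^2$, which has bounded norm, and discard terms of degree three or more. We obtain
\begin{equation}\label{eq:expand}
\|\Lambda^x-\Lambda-A_x\Lambda\|_\lambda\le\ell\chi^3,
\end{equation}
where $A_x$ is the part of $(U^x-U)(1-U)$ of degree at most two:
\begin{align*}
A_x={}&\ii q(x)-\tfrac12q(x)^2+(1+\ii q(x))\,\E(H_1^x-H_1)+\ii\,\E\big[(\zeta-\E\zeta)(H_1^x-H_1)\big]\\
&+\big\{\E(H_2^x-H_2)-\E(H_1^x-H_1)\,\E H_1\big\}.
\end{align*}
The restriction on the number of points can now be removed from $A_x$, again at a cost of $O(n^{-2})$.

\emph{Step 2: the coefficients.} Let $a=(\tau,u)$ and $V_mr^m=u$. Let $v$ be uniform on the sphere of radius $r$. Let $J(y,z;\mathcal X)$ indicate that $\{y,z\}$ is an edge of type $\tau$ in $\mathcal X\cup\{y,z\}$. By the Mecke formula \citep[Chapter 4]{lp}, the coefficient of $\E(H_1^x-H_1)$ is
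\begin{align*}
b_1(x,a)=\E\Big[&\phi_t(x+v)J(x,x+v;\cP)\\
&+\frac12\int_{B(x,2r)}\phi_t(y)\phi_t(y+v)\big\{J(y,y+v;\cP\cup\{x\})-J(y,y+v;\cP)\big\}dy\Big].
\end{align*}
Each indicator depends only on $\cP\cap B(x,4r)$. It has mean at most $2e^{-f_*u}$, because one of two balls of volume $u$ must be empty. If $\tau=1$, the first indicator also has mean at most $Cu$, because the other ball must be occupied. The integral is over a set of volume $2^mu$. Hence $|b_1|\le Cw(a)$. By Cauchy--Schwarz, this bound survives multiplication of the indicators by variables of $L^2$ norm at most $C(1+u)^C$. We use this twice.

First, in the coefficient of $\E[(\zeta-\E\zeta)(H_1^x-H_1)]$, the part of $\zeta-\E\zeta$ from outside $B(x,4r)$ drops out by independence. That coefficient is therefore at most $C|\theta|w(a)$ in modulus.

Second, replace the intensity by $y\mapsto f_t(\varepsilon x+\alpha(y-x))$ with $|\alpha|\le\varepsilon$. Reflection in $x$ shows that $b_1$ is even in $\alpha$. Differentiating the intensities and the Poisson likelihood on $B(x,4r)$ twice introduces factors of $L^2$ norm at most $C(1+u)^C$. So $|\partial_\alpha^2b_1|\le Cw(a)$, and
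\[
b_1(x,a)=b_1^0(\phi_t(x),a)+O(\varepsilon^2w(a)),
\]
where $b_1^0(s,a)$ is the coefficient for constant intensity $s$.

The Mecke formula writes the coefficients of $\E H_j$ and $\E H_j^x$, $j\le2$, as integrals against measures of total mass at most $\ell$. Each integrand is a product of at most four intensities and the probability of an event in $B(x,200L)$. On that ball the intensity varies by at most $\ell\varepsilon$. Replacing it by $\phi_t(x)$ therefore changes each factor by at most $\ell\varepsilon$. Hence the term of $A_x$ in braces has coefficient $b_2^0(\phi_t(x),a,a')+O(\ell\varepsilon)$.

\emph{Step 3: cancellation.} Equimeasurability gives $\int\dot\phi_t\,h(\phi_t)=0$ for every continuous $h$. So $b_1^0$ and $b_2^0$ vanish on integration against $\dot\phi_t$. By hypothesis $\int\dot\phi_t\,q=0$. The measure $\Lambda$ does not depend on $x$. Thus \eqref{eq:smooth}, \eqref{eq:russo} and \eqref{eq:expand} give
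\[
\|\partial_t\Lambda_t\|_\lambda\le C_\eta\,n\big(|\theta|^2+(\varepsilon^2+|\theta|)n^{-1/2}+\ell\varepsilon\chi^2+\ell\chi^3\big).
\]
Since $n\varepsilon\chi^2\le n^{-0.21}$ and $n\chi^3=n^{-0.44}$, integration in $t$ completes the proof.
\end{proof}

Write $\cL_t$ for laws under a sample of size $n$ from $f_t$.

\begin{theorem}[Comparison]\label{thm:tv}
Let $m\le4$ and let $(f_t)$ be a deformation of a regular density.
\begin{enumerate}
\item[(i)] $\|\cL_t(\cR_n)-\cL_0(\cR_n)\|\le Ct\,(n^{1/2-2/m}+n^{-1/5})+C/n$.
\item[(ii)] If the deformation is balanced, then
\[
\lim_{t\to0}\ \limsup_{n\to\infty}\ \|\cL_t(\cR_n,\bar X,\widehat\Sigma)-\cL_0(\cR_n,\bar X,\widehat\Sigma)\|=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By exchangeability, the order of the distances is uniformly random given their values and the moments. So it suffices to compare the laws of $(\omega,D)$ in (i), and of $(\omega,D,M)$ with $M=\sum_iM_i$ in (ii), conditionally on $N(D)=n$. That event has probability of order $n^{-1/2}$, the same for all $t$. The exceptional events above therefore cost $O(n^{-3/2})$.

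Given $\omega$, the difference of the two Poisson laws of $(D,M)$ has Fourier transform in $M$ equal to $(\Lambda_t-\Lambda_0)\nu_1\nu_2\nu_3[D_\omega]$. The count $N(D_3)$ is a constant plus a Poisson variable with mean at least $cn$. So $|\nu_3|$ gives mass at most $Cn^{-1/2}$ to each value of $N$. After restriction to $N=n$ and normalization, the transform has norm at most
\begin{equation}\label{eq:final}
C\|(\Lambda_t-\Lambda_0)\nu_1\|\,\|\nu_2\|\le C\big(\|\Lambda_t-\Lambda_0\|_\lambda+|\theta|\sqrt{\eta n}+n^{-2}\big),
\end{equation}
by \eqref{eq:factor}. Taking $\theta=0$ and applying Lemma~\ref{lem:deriv} proves (i).

In (ii), $M$ is conditionally a sum of $n$ independent bounded vectors, and its mean does not depend on $t$. By Chebyshev's inequality, it leaves the ball of radius $Y\sqrt n$ about that mean with probability at most $C/Y^2$. By Fourier inversion, the variation of the difference inside the ball is at most the volume of the ball times the integral over $\theta$ of the left side of \eqref{eq:final}. Use Lemma~\ref{lem:deriv} for $|\theta|\le S/\sqrt n$, noting that $n^{1/2-2/m}\le1$, and Lemma~\ref{lem:mom} elsewhere. The upper limit in $n$ is then at most
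\[
C/Y^2+CY^p\big\{e^{-cS^2}+S^{p+1}\sqrt\eta+C_{\eta,S}\,t\big\}.
\]
Choose $Y$ large, then $S$ large, then $\eta$ small, and let $t\to0$.
\end{proof}

\begin{proposition}[Higher neighbours]\label{prop:k}
Fix $k\ge1$ and $h>0$, and let $\rho_{k,i}$ be the $k$-th NN distance of $X_i$. Theorem~\ref{thm:tv} also holds with $\cR_n$ replaced by $(\lceil nV_m\rho_{k,i}^m/h\rceil)_{i\le n}$.
\end{proposition}

\begin{proof}
The proof above applies with the following changes. Attach to each point of $\cP$ the mark $a=\lceil V_m\rho_k^m/h\rceil$, and let $D_i$ count the points at distance less than $d$ from $W_i$. Take $E_n=\{1,\dots,\lfloor u_n/h\rfloor\}$ with counting measure, $w(a)=e^{-f_*ha/4}$, and $N(D)$ equal to the total mass. Require $k+1$ points instead of two in the conditions on $\omega$ and on sealed rooms.

In Lemma~\ref{lem:dist} each $a\in E_n$ is a block, with $R^m=Ca$ and a slab of relative width $ca^{-2}$. The contents are $k+1$ uniform points in $B(0,r_0)$, where $V_m(10r_0)^m=h$. On heads, add a point uniformly among the locations outside $B(0,3r_0)$ that would receive the mark $a$. It changes no other mark. These locations have volume at least $c$, because the $k$-th NN distance of $y$ is $1$-Lipschitz and within $r_0$ of $|y|$. So we can take $N_a=\lfloor\eta na^{-3}e^{-C\delta a}\rfloor$, and \eqref{eq:smooth} follows if $\delta$ is small. In Lemma~\ref{lem:mom} use $k+1$ points with centroid $Y$ and an independent shape of bounded density.

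In Lemma~\ref{lem:key}, conditions (ii) and (iii) and Step 3 are not needed, because \eqref{eq:smooth} is now a pointwise bound. In Lemma~\ref{lem:deriv}, the bound $|b|\le\ell^j$ follows by counting. The coefficient $b_1$ is the probability that $x$ has mark $a$, plus the integral over $V_m|y-x|^m\le ha$ of $\phi_t(y)$ times the change caused by $x$ in the probability that $y$ has mark $a$. These probabilities are at most $Ca^{k-1}e^{-f_*ha}$, which gives the same bounds in terms of $w$.
\end{proof}

\section{Goodness-of-Fit Tests}
\label{sec:test}

An \emph{NN test} is any sequence of measurable rejection probabilities $\varphi_n(\cR_n,\bar X,\widehat\Sigma)$. It is \emph{consistent} for a model $\cM$ if $\limsup_n\E_g\varphi_n<1$ for every $g\in\cM$, and $\E_P\varphi_n\to1$ for every probability law $P\notin\cM$. This allows any asymptotic level. The tests constructed below have rejection probability tending to zero under the null.

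\paragraph{Tests using distances and moments.}

\begin{theorem}[Converse to the maximum entropy principle]\label{thm:main}
Let $f$ be regular.
\begin{enumerate}
\item[(i)] If $f$ is a maximum entropy density, then in every dimension there are consistent NN tests for $\{f\}$ and for the family of non-singular affine images of $f$.
\item[(ii)] If $m\le4$ and $f$ is not a maximum entropy density, then no smooth model containing $f$ has a consistent NN test.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), suppose that $\alpha=\limsup\E_f\varphi_n<1$. By Proposition~\ref{prop:rigid} and Theorem~\ref{thm:tv}(ii), there is $f_t\notin\cM$ for which the upper limit of the total variation distance is less than $1-\alpha$. Then $\limsup\E_{f_t}\varphi_n<1$.

For (i), let $f^\circ$ be $f$ standardized to mean zero and identity covariance. It is spherical by Proposition~\ref{prop:rigid}. Put $T_n=1$ if $|\widehat\Sigma|=0$, and otherwise
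\begin{equation}\label{eq:Tn}
T_n=\int_0^\infty\big|\widehat G_n(|\widehat\Sigma|^{1/2}u)-G_{f^\circ}(u)\big|\,e^{-u}\,du .
\end{equation}
Let $\cM_j$ consist of the affine images $g$ whose covariance $\Sigma$ has condition number at most $j$. Since $T_n$ is invariant under dilations, we may take $|\Sigma|=1$. Continuity of translation in $L^1$ then gives $\|g-g_r\|_1\to0$ uniformly on $\cM_j$. The ratio $|\widehat\Sigma|/|\Sigma|$ tends to one, with a law that does not depend on $g$. Lemma~\ref{lem:mean} and monotonicity of $\widehat G_n$ give $\sup_{\cM_j}\E T_n\to0$. Choose $j_n\to\infty$ so slowly that $e_n=\sup_{\cM_{j_n}}\E T_n\to0$, and reject when $T_n>\sqrt{e_n}$. The rejection probability tends to zero under every null density.

Now let $P$ be an alternative. If it is carried by a hyperplane, then $T_n=1$. Otherwise the smallest eigenvalue of $\widehat\Sigma$ is eventually bounded away from zero. This follows by writing $\widehat\Sigma=(2n^2)^{-1}\sum_{i,j}(X_i-X_j)(X_i-X_j)^T$ and retaining the observations in a large ball. If the second moment is infinite, the trace diverges and so $|\widehat\Sigma|\to\infty$. Lemma~\ref{lem:mean}(i) then gives $T_n\to\int G_{f^\circ}(u)e^{-u}du>0$ in probability.

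If the second moment is finite, $T_n\to\int|G_{g^\circ}-G_{f^\circ}|e^{-u}du$, where $g^\circ$ is the absolutely continuous part of the standardized law. A zero limit would make $g^\circ$ a density equimeasurable with $f^\circ$ and with the same moments. Then $g^\circ=f^\circ$ by Proposition~\ref{prop:rigid}, a contradiction.

For the simple null with mean $\mu$ and covariance $\Sigma$, add $|\bar X-\mu|+\|\widehat\Sigma-\Sigma\|$ to $T_n$ and let the threshold tend to zero slowly.
\end{proof}

\begin{remark}
For $m\le4$, no choice of entropy, and no other use of the same data, gives a consistent test for the skew-normal family or for two-component normal mixtures. The obstruction is a fixed smooth alternative with the same tails as the null. By Proposition~\ref{prop:k}, it persists for rounded $k$-th NN distances. It does not apply to tests that also evaluate the null density at the observations, such as that of \citet{bb}.
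\end{remark}

\paragraph{Tests using distances alone.}
For a regular null density $f$ with $\nabla f\in L^2$, put $v_n=1/\log n$, define $s_n$ by $(n-1)V_ms_n^m=v_n$, and let
\[
\widehat\cE_n=2(m+2)\,\frac{\widehat G_n(v_n)-G_f(v_n)}{v_ns_n^2},\qquad
T_n'=\int_0^\infty|\widehat G_n-G_f|\,e^{-u}du+\big|\widehat\cE_n-\|\nabla f\|_2^2\big| .
\]
Let $m\ge5$, so that $\sqrt n\,v_ns_n^2\to\infty$. Lemma~\ref{lem:mean} shows that the integral has a positive limit unless $P$ has a density $g$ equimeasurable with $f$. Such a $g$ is bounded, and the same lemma gives
\begin{equation}\label{eq:energy}
T_n'\longrightarrow\big|\,\|\nabla g\|_2^2-\|\nabla f\|_2^2\,\big|\in[0,\infty]\quad\text{in probability.}
\end{equation}

\begin{theorem}[Spherical densities]\label{thm:sphere}
Let $f=h(|x|^2)$ be regular, with $h'<0$ on $(0,\infty)$ and $\nabla f\in L^2$. The family of translates of $f$ has a consistent test based on $\cR_n$ alone if and only if $m\ge5$.
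\end{theorem}

\begin{proof}
For $m\le4$, use the last assertion of Proposition~\ref{prop:rigid} and Theorem~\ref{thm:tv}(i), as in the proof of Theorem~\ref{thm:main}(ii).

Let $m\ge5$. If $g\in H^1$ is equimeasurable with $f$, then $f$ is its symmetric decreasing rearrangement, and the P\'olya--Szeg\H{o} inequality gives $\|\nabla g\|_2\ge\|\nabla f\|_2$. When the critical set of $f$ has measure zero, equality holds only for translates of $f$ (\citealp{bz}; see \citealp[Theorem 1]{bf}, for unbounded supports). So $T_n'$ tends to zero under the null, where its law does not depend on the translation. Under every alternative it is bounded away from zero in probability. Reject when it exceeds a threshold tending to zero slowly.
\end{proof}

\paragraph{Sharpness of the dimension bound.}

\begin{theorem}\label{thm:five}
For every $m\ge5$ there is a regular density $f$ that is not a maximum entropy density and for which $\{f\}$ has a consistent NN test.
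\end{theorem}

\begin{proof}
Here $\Delta$ is the Laplacian. Let $Q(x)=|x|^2+x_1^2$, and choose $\alpha>0$ with $e\alpha\sup|\Delta e^{-Q}|\le1$. Then $e^{-1-Q}$ and $e^{1-Q}$ are a subsolution and a supersolution of
\[
-\alpha\Delta v+\log v+Q=0 .
\]
On each ball there is therefore a solution between them \citep{sattinger}. These solutions satisfy $|\alpha\Delta v|\le1$. Interior elliptic estimates and a diagonal argument give a smooth solution on $\R^m$ with $|\log v+Q|\le1$. The density $f=v/\int v$ is regular and satisfies $\alpha'\Delta f=\log f+Q+\text{const}$ for some $\alpha'>0$. As $\Delta f$ is bounded, integration by parts with cutoffs gives $\nabla f\in L^2$.

Suppose that $f$ is elliptical. Then $Q$ varies by at most $2$ on each of its concentric ellipsoids, however large. These must therefore be level sets of $Q$, so $f=h(Q)$. By the equation, $h''(Q)|\nabla Q|^2$ is a function of $Q$. But $|\nabla Q|$ is not constant on any level set $\{Q=c\}$ with $c>0$. So $h''=0$, which is impossible for a positive density. By Proposition~\ref{prop:rigid}, $f$ is not a maximum entropy density.

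Let $g\in H^1$ be equimeasurable with $f$ and have the same mean and covariance. Since $\int g\log g=\int f\log f$, integration by parts gives
\[
\alpha'\int\nabla f\cdot\nabla(g-f)=-\int(g-f)\log f=\int g\log\frac gf\ge0 .
\]
Hence $\|\nabla g\|_2^2\ge\|\nabla f\|_2^2+\|\nabla(g-f)\|_2^2$. By \eqref{eq:energy}, the statistic $T_n'+|\bar X-\mu|+\|\widehat\Sigma-\Sigma\|$, with $\mu,\Sigma$ the moments of $f$, tends to zero under $f$. It is bounded away from zero in probability under every other law, so it yields a consistent test.
\end{proof}

\begin{corollary}[The $\kappa$-Gaussian case]
Let $0<\kappa<2/(m+2)$, $\beta>0$ and $f_\kappa(x)\propto\exp_\kappa(-\beta|x|^2)$, where $\exp_\kappa(s)=(\sqrt{1+\kappa^2s^2}+\kappa s)^{1/\kappa}$.
\begin{enumerate}
\item[(i)] In every dimension, \eqref{eq:Tn} gives a consistent test with unknown mean and covariance.
\item[(ii)] For $m\le3$ there is a smooth density, not an affine image of $f_\kappa$, against which power minus size tends to zero for every test of $f_\kappa$ based on $\cR_n$. This includes the simple-null test of \citet{cz} with $k=1$.
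\item[(iii)] For $m\ge5$, the statistic $T_n'$ detects every law other than a translate of $f_\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
The density decays like $|x|^{-2/\kappa}$, so it is regular. Its logarithmic gradient is $-2\beta x/\sqrt{1+\kappa^2\beta^2|x|^4}$, which is bounded and vanishes only at the origin. Apply Proposition~\ref{prop:rigid} and Theorems~\ref{thm:main}(i), \ref{thm:tv}(i) and \ref{thm:sphere}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In dimensions up to four, the regular densities that can be tested from NN distances, mean and covariance are exactly the maximum entropy densities. The Gaussian, Student and $\kappa$-Gaussian families with finite covariance all belong to this class, and the single construction \eqref{eq:Tn} covers all of it. From dimension five onwards, the term of order $n^{-2/m}$ that obstructs entropy estimation rises above the sampling error. It measures the Dirichlet energy of the density, which no entropy determines, and it permits tests outside the maximum entropy framework.

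Our comparison theorem does not cover unrounded $k$-th NN distances for $k\ge2$, because Step 3 of Lemma~\ref{lem:key} uses the fact that the first-neighbour graph is a forest. That case remains open, as does a full description of the testable densities for $m\ge5$. The results are asymptotic, and we have not studied the finite-sample power of the new statistics.

\begin{thebibliography}{99}\small

\bibitem[Avram and Bertsimas(1993)]{ab} F. Avram and D. Bertsimas. On central limit theorems in geometrical probability. \emph{Ann. Appl. Probab.} 3, 1033--1046, 1993.

\bibitem[Berrett et al.(2019)]{bsy} T. B. Berrett, R. J. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 288--318, 2019.

\bibitem[Bhattacharya(2020)]{bhatt} B. B. Bhattacharya. Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.} 48, 2879--2903, 2020.

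\bibitem[Bickel and Breiman(1983)]{bb} P. J. Bickel and L. Breiman. Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Ann. Probab.} 11, 185--214, 1983.

\bibitem[Brothers and Ziemer(1988)]{bz} J. E. Brothers and W. P. Ziemer. Minimal rearrangements of Sobolev functions. \emph{J. Reine Angew. Math.} 384, 153--179, 1988.

\bibitem[Burchard and Ferone(2014)]{bf} A. Burchard and A. Ferone. On the extremals of the P\'olya--Szeg\H{o} inequality. arXiv:1407.6567, 2014.

\bibitem[\c{C}ad{\i}rc{\i}(2025)]{c25t} M. S. \c{C}ad{\i}rc{\i}. Non-parametric goodness-of-fit tests using Tsallis entropy measures. arXiv:2506.14242, 2025.

\bibitem[\c{C}ad{\i}rc{\i} et al.(2022)]{c22} M. S. \c{C}ad{\i}rc{\i}, D. Evans, N. Leonenko and V. Makogin. Entropy-based test for generalised Gaussian distributions. \emph{Comput. Statist. Data Anal.} 173, 107502, 2022.

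\bibitem[\c{C}ad{\i}rc{\i} et al.(2025)]{c25r} M. S. \c{C}ad{\i}rc{\i}, D. Evans, N. Leonenko, V. Makogin and O. Seleznjev. Statistical tests based on R\'enyi entropy estimation. arXiv:2502.08654, 2025.

\bibitem[\c{C}ad{\i}rc{\i} and Zografos(2026)]{cz} M. S. \c{C}ad{\i}rc{\i} and K. Zografos. Entropy-based goodness-of-fit tests for generalized $\kappa$-Gaussian distributions. arXiv:2610.06873, 2026.

\bibitem[Delattre and Fournier(2017)]{df} S. Delattre and N. Fournier. On the Kozachenko--Leonenko entropy estimator. \emph{J. Statist. Plann. Inference} 185, 69--93, 2017.

\bibitem[Goria et al.(2005)]{goria} M. N. Goria, N. N. Leonenko, V. V. Mergel and P. L. Novi Inverardi. A new class of random vector entropy estimators and its applications in testing statistical hypotheses. \emph{J. Nonparametr. Stat.} 17, 277--297, 2005.

\bibitem[H\"aggstr\"om and Meester(1996)]{hm} O. H\"aggstr\"om and R. Meester. Nearest neighbor and hard sphere models in continuum percolation. \emph{Random Structures Algorithms} 9, 295--315, 1996.

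\bibitem[Kozachenko and Leonenko(1987)]{kl} L. F. Kozachenko and N. N. Leonenko. A statistical estimate for the entropy of a random vector. \emph{Problems Inform. Transmission} 23, 95--101, 1987.

\bibitem[Last and Penrose(2018)]{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem[Leonenko et al.(2008)]{lps} N. Leonenko, L. Pronzato and V. Savani. A class of R\'enyi information estimators for multidimensional densities. \emph{Ann. Statist.} 36, 2153--2182, 2008.

\bibitem[Naudts(2004)]{naudts} J. Naudts. Estimators, escort probabilities, and $\phi$-exponential families in statistical physics. \emph{J. Inequal. Pure Appl. Math.} 5, Article 102, 2004.

\bibitem[Penrose and Peres(2011)]{pp} M. D. Penrose and Y. Peres. Local central limit theorems in stochastic geometry. \emph{Electron. J. Probab.} 16, 2509--2544, 2011.

\bibitem[Penrose and Yukich(2003)]{py} M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13, 277--303, 2003.

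\bibitem[Sattinger(1972)]{sattinger} D. H. Sattinger. Monotone methods in nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.} 21, 979--1000, 1972.

\bibitem[Vishwanath et al.(2020)]{vfks} S. Vishwanath, K. Fukumizu, S. Kuriki and B. Sriperumbudur. Statistical invariance of Betti numbers in the thermodynamic regime. arXiv:2001.00220, 2020.

\end{thebibliography}

\end{document}
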